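\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\algo}{\textsf{OBAL}}

\begin{document}
\title{Minimax Active Localization of Multiple Sources in an Unknown Medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the localization of several point sources from noisy, adaptively placed measurements of a steady diffusion field. The medium is unknown and may be discontinuous and anisotropic. Only a bound $K$ on its contrast is given. The sources have strength at least $1$ each and at most $S$ in total, and may be arbitrarily close together. For two or more sources, accuracy $\eps$ and noise level $\sigma$, the minimax number of measurements is shown to be, up to logarithmic factors,
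\[
S^2K^2(\sqrt K+\sigma^2)\log(1/\eps)\ \text{ in the plane},\qquad
S^{3/2}K^{5/2}\log(1/\eps)+\sigma^2\sqrt{SK}\ \text{ in space}.
\]
The planar statement allows up to $\log(1/\eps)$ sources. The localization error therefore decays almost exponentially in the number of measurements, with no propagation model and no unimodality or rank assumption. Passive sampling cannot improve on polynomial decay.
\end{abstract}

\section{Introduction}

This paper asks how many measurements are needed to find the sources of a field when the medium through which it spreads is unknown. The question arises in gas leak detection and similar tasks, where a propagation model is seldom available.

Non-parametric methods replace the model by a shape constraint. Choudhary et al.\ \cite{ckn} use separability and unimodality. Chen and Mitra \cite{cm} assume radial decay and prove polynomial error rates for one source under passive sampling. Narayanamurthy and Mitra \cite{nm} sample a unimodal field actively. Under an assumption on the errors of matrix completion, they obtain an average squared error $O(\log^2m/m)$ from $m$ samples. They leave open the case of multiple sources, a complete convergence guarantee, and an algorithm free of matrix completion. Shape constraints are poorly suited to these goals. A sum of unimodal fields need not be unimodal, and in an inhomogeneous medium even the field of one source need not decrease along rows, columns or rays.

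We keep only the physical reason that diffusing fields peak at their sources: the emitted quantity is conserved, and it flows downhill at a rate known within a factor $K$. We show that this suffices, and determine what it costs. Our algorithm, Oscillation-Based Active Localization (\algo{}), estimates neither the medium nor the field.

Earlier work based on differential equations uses more information about the medium. The adaptive methods of \cite{mt,kaz} take the transport model as given. The method of \cite{lttb} treats the Laplace operator and maps unknown obstacles with a range sensor. Ren and Zhong \cite{rz} recover separated Helmholtz sources from boundary data, with an error controlled by the mismatch between the assumed and the true smooth medium. We know of no earlier minimax bounds for an unknown medium.

The proofs borrow several ideas. The closest analytic result is the local boundedness estimate of Bella and Sch\"affner \cite{bs}, which has essentially optimal dependence on the contrast. We follow them in using Sobolev's inequality on well-chosen spheres, and thin sets of volume $K^{-(d-1)/2}$ already appear in their extremal example. Energy estimates by truncation are classical \cite{bg}. Our count of dyadic cubes is a weak-type estimate in the spirit of \cite{rs}, and our allocation of samples across amplitudes is the work investment strategy of property testing \cite{bry}. Transporting fields by a change of variables is standard in cloaking \cite{glu}.

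Our contributions are the following.
\begin{enumerate}
\item We give an algorithm that finds all sources in every medium of bounded contrast, without knowing their number or assuming that they are separated.
\item We prove lower bounds for all adaptive algorithms that match it, up to logarithms, simultaneously in $K$, $S$, $\sigma$ and $\eps$. They rest on explicit media in which an added source leaves the field exactly unchanged outside a set of nearly the least possible volume.
\item We show that passive sampling needs order $\eps^{-d}$ measurements or more, so active sampling gives an exponential gain.
\end{enumerate}

\subsection{Notation}
We write $|\cdot|$ for Euclidean norm, volume or surface area, and $B(x,r)$ for an open ball. For a cube $Q$, $3Q$ is the concentric cube with three times the side. The letters $c,C$ denote positive absolute constants that may vary. We set $L:=C_0+\log(KS)$, where $C_0$ is a sufficiently large absolute constant. The constants in Appendix~\ref{app:upper} do not depend on $C_0$, so a spare power of $L$ absorbs them.

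\section{Problem Setting, Algorithm, and Main Result}

\subsection{Problem Setting}
Let $d\in\{2,3\}$. The sources lie in the target region $\mathcal A=[-1/2,1/2]^d$, inside the domain $\Omega=B(0,4)$, whose boundary is absorbing. A \emph{medium of contrast $K\ge1$} is a measurable matrix function $A$ on $\Omega$ such that
\begin{equation}\label{eq:medium}
|A\xi|^2\le \xi\cdot A\xi,\qquad |\xi|^2\le K\,\xi\cdot A\xi\qquad(\xi\in\R^d).
\end{equation}
For symmetric $A$ this says that the eigenvalues lie in $[1/K,1]$. A skew-symmetric part is allowed, and represents an unknown incompressible wind. The field solves $-\dv(A\nabla h)=\sum_s q_s\delta_s$ in the following sense.

\begin{definition}[Diffusion field]
The class $\mathcal H(K,S,k)$ consists of the continuous $h:\overline\Omega\to[0,\infty]$ with these properties. The source set $\mathcal S:=h^{-1}(\infty)$ lies in $\mathcal A$ and has between $1$ and $k$ points. For all $t>0$, $\min(h,t)\in H_0^1(\Omega)$. For some medium $A$ of contrast $K$ and some strengths $q_s\ge1$ with $\sum_sq_s\le S$,
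\begin{equation}\label{eq:pde}
\int_\Omega A\nabla h\cdot\nabla\varphi=\sum_{s\in\mathcal S}q_s\varphi(s)
\end{equation}
for every $\varphi\in H^1_0(\Omega)$ that is constant near each source.
\end{definition}

These are the usual properties of a sum of Green's functions \cite{lsw,gw}. We may assume $k\le S$.

A measurement at $x_t\in\Omega$ returns $Y_t=h(x_t)+z_t$, where the $z_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. An algorithm knows $K,S,\sigma$, may be randomized, and may choose $x_t$ using earlier measurements. It outputs a finite set $\hat{\mathcal S}$. It \emph{succeeds} if the Hausdorff distance between $\hat{\mathcal S}$ and $\mathcal S$ is at most $\eps$, so that at this accuracy there are no missed sources and no false alarms. Throughout, $0<\eps\le1/200$.

\subsection{OBAL Algorithm}
The algorithm searches the tree of closed dyadic subcubes of $\mathcal A$. For a failure probability $\delta\in(0,1)$, put
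\[
n=\lceil L^2\log(\log(1/\eps)/\delta)\rceil,\qquad \tau_j=2^jL^{-8},\qquad
J=\min\{j:\tau_j\ge K^{(d-1)/2}L^4\}.
\]
Note that $J\le CL$. Let $r_0$ and $r_1$ be the largest powers of two not exceeding $(KS)^{-1/(d-1)}$ and $\eps r_0/8$, respectively, and let $r_2=r_1^2/(L^{19}K^3S^2)$.

\textbf{Oscillation Test:} To test a cube $Q$ of side $r$, do the following for $j=0,\dots,J$. Draw $2^jn$ pairs of independent uniform points of $3Q$. Measure each point $1+\lfloor L^2\sigma^2r^{2d-4}/\tau_j^2\rfloor$ times and average. A pair scores one if its two averages differ by more than $r^{2-d}\tau_j/2$. The cube \emph{passes} if the total score over all $j$ is at least $3^{-d}n/4$.

\textbf{Confirmation:} A rough medium can imitate a source over many scales, so passing a test is not enough. A cube of side $r_1$ becomes \emph{confirmed} when more than $L^{19}(KS)^2$ of its dyadic subcubes have passed (if $d=2$), or when one of its subcubes of side at most $r_2$ has passed (if $d=3$).

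\begin{algorithm}[ht]
\caption{Oscillation-Based Active Localization (\algo{})}
\begin{algorithmic}[1]
\State $\hat{\mathcal S}\gets\emptyset$; put all dyadic cubes of side $r_0$ in a queue
\While{the queue is not empty}
\State Remove a cube and test it; if it passes, add its $2^d$ children to the queue
\If{a cube of side $r_1$ has just become confirmed}
\State Add its center to $\hat{\mathcal S}$ and delete its subcubes from the queue
\EndIf
\EndWhile
\State \Return $\hat{\mathcal S}$
\end{algorithmic}
\end{algorithm}

\subsection{Main Result and Proof Sketch}
Define
\[
M_2:=S^2K^2(\sqrt K+\sigma^2)\log(1/\eps),\qquad
M_3:=S^{3/2}K^{5/2}\log(1/\eps)+\sigma^2\sqrt{SK}.
\]

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $h\in\mathcal H(K,S,k)$, with probability at least $1-\delta$, \algo{} succeeds and its number of measurements is at most
\[
L^C\log\Big(\frac{\log(1/\eps)}{\delta}\Big)\times
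\begin{cases}\big(1+k/\log(1/\eps)\big)M_2,&d=2,\\ M_3,&d=3.\end{cases}
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$ and $S\ge2$. Suppose an algorithm makes at most $m$ measurements and succeeds with probability at least $0.9$ on every $h\in\mathcal H(K,S,2)$. Then
\[
m\ge cM_2\quad(d=2),\qquad m\ge cM_3/\log^CK\quad(d=3).
\]
This remains true if the algorithm is told that the medium is symmetric, that there are exactly two sources, of strengths $S-1$ and $1$, and that the first is at the origin.

Moreover, an algorithm that chooses its measurement points in advance needs $m\ge c\eps^{-d}$, even on $\mathcal H(K,1,1)$.
\end{theorem}

\textbf{Proof Sketch:} The cost is the price of one test times the number of cubes tested. The first lemma controls the price. It says that no medium can make the field look constant near a source.

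\begin{lemma}[Visibility]\label{lem:visible}
Let $s$ be a source, let $B(s,r)\subset\Omega$, and let $v\in\R$. For some $j\in\{0,\dots,J\}$,
\[
\big|\{x\in B(s,r):r^{d-2}|h(x)-v|>\tau_j\}\big|>2^{-j}r^d.
\]
\end{lemma}

The deviation may be confined to a fraction of about $K^{-(d-1)/2}$ of the ball, but then it is proportionally large. For this reason the costs of contrast and noise in one test add rather than multiply.

The second lemma controls the number of tests. Call a dyadic cube of side $r$ \emph{loud} if $\int_{3Q}|\nabla h|>L^{-9}r$. Cubes that are not loud rarely pass. Call a cube of side $r_1$ \emph{far} if the ball of radius $6r_1$ about its center contains no source.

\begin{lemma}[Few Loud Cubes]\label{lem:count}\
\begin{enumerate}
\item[(a)] For $0<r\le1$, at most $L^{19}(KS)^{d/(d-1)}\log(2/r)$ loud cubes have side at least $r$.
\item[(b)] If $d=2$, each far cube has at most $L^{19}(KS)^2$ loud subcubes, and all far cubes together have at most $L^{19}(KS)^2\log(2/r_1)$.
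\item[(c)] If $d=3$, no far cube has a loud subcube of side at most $r_2$.
\end{enumerate}
\end{lemma}

For the lower bound, we put the first source in a poor conductor, where it creates a steep slope. The flux of the second source runs down this slope through a narrow tube of good conductor, without changing the field. It remains to feed the tube while altering the field on as small a set as possible. In the plane a thin rhombus does this. In space a needle has too little surface to release the flux, and we let it branch into a tree. The appendices contain the full proofs.

The two theorems immediately give the following.

\begin{corollary}[Error Decay]
Fix $K\ge K_0$, $S\ge k\ge2$ and $\sigma$. For large $m$, the smallest error that $m$ adaptive measurements can guarantee with probability $0.9$ lies between $\exp(-a_1m)$ and $\exp(-a_2m/\log m)$, where $a_1,a_2>0$ depend on $K,S,\sigma$. For passive measurements it is at least $cm^{-1/d}$.
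\end{corollary}

\textbf{Discussion:} The exponent of the contrast is $5/2$ in both dimensions, for different reasons. There are $(KS)^{d/(d-1)}$ hiding places per scale and each costs $K^{(d-1)/2}$ to inspect, which gives $2+\frac12$ in the plane and $\frac32+1$ in space. Noise is paid for at every scale in the plane, but only once in space. The bounds are polynomial in the number of sources and do not involve their separation.

Our class neither contains nor is contained in that of \cite{nm}. The field of a point source is unbounded, and this is what makes exponential accuracy possible. We make no claim about bounded profiles such as the Gaussian field.

\section{Conclusions and Future Work}
Conservation of flux and a bound on the contrast suffice to localize any number of sources, and we have determined the cost up to logarithmic factors. The following are not settled here: (i) those logarithmic factors; (ii) the exact planar cost when $k\gg\log(1/\eps)$; (iii) the dependence on $K$ when only one source is present; and (iv) the cost when the medium is known to be isotropic, since our lower bounds use anisotropic media.

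\appendix
\section{Proof Details: Upper Bound}\label{app:upper}

Write $F=-A\nabla h$ for the flux and $\En=A\nabla h\cdot\nabla h$. By \eqref{eq:medium}, $|F|^2\le\En$ and $|\nabla h|^2\le K\En$. Taking $\varphi=\min(h,b)-\min(h,a)$ in \eqref{eq:pde} gives
\begin{equation}\label{eq:band}
\int_{\{a<h<b\}}\En\le S(b-a)
\end{equation}
for $0\le a<b$, and hence for all $a<b$. Since $\En=0$ a.e.\ on each level set, the endpoints may be included.

\begin{proof}[Proof of Lemma \ref{lem:visible}]
The rescaling $h\mapsto r^{d-2}h(s+r\,\cdot)$ preserves contrast and strengths, so assume $s=0$ and $r=1$.

\emph{Step 1: a shell on which flux and energy are comparable.}
Let $\Phi(\rho)=\int_{|x|=\rho}|F|$. Let $\eta$ be the radial cutoff that falls linearly from $1$ to $0$ across a source-free shell $\rho\le|x|\le\rho+t$. Use \eqref{eq:pde} with $\eta$, and with $\eta\cdot(\min(\max(h,a),b)-b)$, which vanishes near the sources. Letting $t\to0$ shows that for a.e.\ $\rho\in(0,1)$ and all $a<b$,
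\[
\Phi(\rho)\ge1,\qquad \int_{B(0,\rho)\cap\{a<h<b\}}\En\le(b-a)\Phi(\rho).
\]
Put $\phi(\rho)=\min\{S,\operatorname{ess\,inf}_{(\rho,1)}\Phi\}$. This function is nondecreasing with values in $[1,S]$. By monotonicity of the integral in $\rho$ and by \eqref{eq:band}, the second inequality holds for every $\rho$ with $\phi$ in place of $\Phi$.

Divide $[1/2,3/4]$ into $\lceil2L\rceil$ equal intervals. One of them, $(\rho_0,\rho_1)$, has $\phi(\rho_1)\le2\phi(\rho_0)$. Divide $h$, $F$ and $v$ by $\phi(\rho_0)\ge1$; it suffices to prove the conclusion after this division. We now have $\Phi\ge1$ a.e.\ on $(\rho_0,\rho_1)$, and
\begin{equation}\label{eq:shell}
\int_{B(0,\rho_1)\cap\{a<h<b\}}\En\le2(b-a).
\end{equation}

\emph{Step 2: a good sphere.}
Let $g=|h-v|$, and suppose for contradiction that $|B(0,1)\cap\{g>\tau_j\}|\le2^{-j}$ for all $j\le J$. For the sphere $\Sigma$ of radius $\rho$, set
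\[
p_j=|\Sigma\cap\{g>\tau_j\}|,\qquad W_j=\int_{\Sigma\cap\{g\le2\tau_j\}}\En .
\]
Over $(\rho_0,\rho_1)$ we have $\int W_j\,d\rho\le8\tau_j$ by \eqref{eq:shell}, and $\int p_j\,d\rho\le2^{-j}$ for $j\le J$. Apply Markov's inequality to $\sum_{j\ge0}W_j/((j+1)^2\tau_j)$ and to $\sum_{j\le J}2^jp_j$. We obtain a source-free sphere with $\Phi\ge1$, on which $h$ is $H^1$ with tangential gradient at most $|\nabla h|$, such that
\[
W_j\le CL(j+1)^2\tau_j\quad(j\ge0),\qquad p_j\le CL^22^{-j}\quad(j\le J).
\]

\emph{Step 3: $p_{j+1}\le p_j/8$ for $j\ge J$.}
The function $f=\min((g-\tau_j)_+,\tau_j)$ vanishes on at least half of $\Sigma$, because $p_j\le p_J\le CL^{-10}$. By Cauchy--Schwarz, and since $(j+1)^2/\tau_j$ decreases for $j\ge J$,
\[
\Theta:=\tau_j^{-2}\Big(\int_\Sigma|\nabla f|\Big)^2\le\frac{Kp_jW_j}{\tau_j^2}\le\frac{CL^3Kp_j}{\tau_J}.
\]
If $d=3$, Sobolev's inequality $\|f\|_{L^2(\Sigma)}\le C\|\nabla f\|_{L^1(\Sigma)}$ gives $p_{j+1}\le C\Theta\le Cp_j/L\le p_j/8$. If $d=2$, then $p_j\le CL^{-6}/\tau_J$ and $\tau_J^2\ge K$, so $\Theta<1$. Hence $f<\tau_j$ on the whole circle, and $p_{j+1}=0$.

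\emph{Step 4: too little flux crosses $\Sigma$.}
Splitting $\Sigma$ according to the size of $g$,
\[
1\le\int_\Sigma\sqrt{\En}\le\sqrt{|\Sigma|W_0}+\sum_{j\ge0}\sqrt{p_jW_j}.
\]
The first term, and each term with $j\le J$, is at most $CL^{-3/2}$. By Step 3, so is the sum over $j>J$. Thus $1\le CL^{-1/2}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $u=h/(KS)$ and $V(t)=|\{u>t\}|$. By \eqref{eq:band},
\begin{equation}\label{eq:u}
\int_{\{a<u<b\}}|\nabla u|^2\le b-a.
\end{equation}
The $L^1$ Sobolev inequality for $\min((u-t)_+,\tau)$ gives $\tau V(t+\tau)^{(d-1)/d}\le C\sqrt{V(t)\tau}$. By induction, the levels $t_0=0$, $t_{i+1}=t_i+C2^{(d-2)i}$ satisfy $V(t_i)\le|\Omega|2^{-di}$ when $C$ is large. In particular $\int u^2\le C$. On the band $\{t_i<u\le t_{i+1}\}$, H\"older's inequality gives $\int|\nabla u|\le C2^{-i}$ and $\int|\nabla u|^{d/(d-1)}\le C$. So $u\in W^{1,1}(\Omega)$, and
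\begin{equation}\label{eq:grad}
\int_\Omega|\nabla u|\min\{|\nabla u|^{1/(d-1)},1/r\}\le C\sum_{i\ge0}\min\{1,2^{-i}/r\}\le C\log(2/r).
\end{equation}

Let $Q$ be loud with side $\ell$. The points where $|\nabla h|\le\lambda_\ell:=L^{-9}\ell^{1-d}/(2\cdot3^d)$ contribute at most $L^{-9}\ell/2$ to $\int_{3Q}|\nabla h|$. Therefore
\[
1\le\frac{2L^9}{\ell}\int_{3Q}|\nabla h|\,\one\{|\nabla h|>\lambda_\ell\}.
\]
Sum this over cubes, which have bounded overlap at each scale, and then sum the geometric series in $1/\ell$. For any measurable $W\subset\Omega$, the number of loud cubes of side at least $r$ with $3Q\subset W$ is at most
\begin{equation}\label{eq:count}
CL^{18}(KS)^{d/(d-1)}\int_W|\nabla u|\min\{|\nabla u|^{1/(d-1)},1/r\}.
\end{equation}
Together with \eqref{eq:grad}, this proves (a).

Now let $Q$ be far, with center $x$, and put $\rho=3r_1$. Then $3Q'\subset B(x,\rho)$ for every subcube $Q'$, and $B(x,2\rho)\subset\Omega$ is source-free.

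(b) Let $a,b$ be the minimum and maximum of $u$ on the closure of $B(x,\rho)$. By the maximum principle, every circle about $x$ of radius $t\in(\rho,2\rho)$ carries values $\le a$ and $\ge b$. So for a.e.\ such $t$,
\[
(b-a)^2\le2\pi t\int_{\partial B(x,t)\cap\{a<u<b\}}|\nabla u|^2 .
\]
Integrating against $dt/t$ and using \eqref{eq:u} gives $b-a\le C$. Hence $\int_{B(x,\rho)}|\nabla u|^2\le C$. Also $a\le t_i$ as soon as $|\Omega|4^{-i}<\pi\rho^2$, so $b\le C\log(2/r_1)$. Apply \eqref{eq:count} with $r\to0$, first to $W=B(x,\rho)$, and then to $W=\{u\le C\log(2/r_1)\}$ using \eqref{eq:u}.

(c) Take $\varphi=\eta^2h$ in \eqref{eq:pde}, with $\eta$ a cutoff between $B(x,\rho)$ and $B(x,2\rho)$. This gives $\int\eta^2\En\le4\int h^2|\nabla\eta|^2$, so $\int_{B(x,\rho)}|\nabla h|^2\le CK^3S^2/\rho^2$. By Cauchy--Schwarz, a loud subcube of side $\ell$ has $L^{-18}\ell^2\le C\ell^3K^3S^2/\rho^2$. Thus $\ell>r_2$.
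\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{One test.} Let $Q$ have side $r$. For a random pair $x,x'\in3Q$, put $\Delta=r^{d-2}|h(x)-h(x')|$. At level $j$, the noise changes $\Delta$ by more than $\tau_j/4$ with probability at most $2e^{-L^2/64}$. Moreover $\sum_{j\le J}2^{j+1}e^{-L^2/64}\le1/L$.

If $Q$ contains a source $s$, then $B(s,r)\subset3Q\subset\Omega$. Lemma~\ref{lem:visible} with $v=h(x')$, averaged over $x'$, gives $\sum_{j\le J}2^j\Pr(\Delta>\tau_j)\ge3^{-d}$. So the expected score is at least $3^{-d}n/2$.

If $Q$ is not loud, Poincar\'e's inequality gives $\Ex\Delta\le Cr^{-1}\int_{3Q}|\nabla h|\le CL^{-9}$. Since $\sum_j2^j\one\{\Delta>\tau_j/4\}\le8L^8\Delta$, the expected score is at most $Cn/L\le3^{-d}n/8$.

Call a test \emph{wrong} if it rejects a cube containing a source or passes a cube that is not loud. The score is a sum of independent indicators. By Chernoff's bound, each test is wrong with probability at most $e^{-cn}$, given the past. A test uses at most
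\begin{equation}\label{eq:cost}
nL^C\big(K^{(d-1)/2}+\sigma^2r^{2d-4}\big)
\end{equation}
measurements.

\emph{Number of tests.} There are at most $C(KS)^{d/(d-1)}$ initial cubes, and every other tested cube is the child of a passed cube. As long as no test is wrong, all passed cubes are loud. If $d=3$, they have side greater than $r_2/2$, and Lemma~\ref{lem:count}(a) counts them. If $d=2$, parts (a) and (b) count those of side at least $r_1$ and those inside far cubes. At most $Ck$ cubes of side $r_1$ are not far, and the confirmation rule allows each at most $L^{19}(KS)^2+1$ passed subcubes. So a run without wrong tests has at most
\[
n_*:=L^C(KS)^{d/(d-1)}\big(\log(1/\eps)+k\,\one\{d=2\}\big)
\]
tests. A first wrong test therefore occurs with probability at most $(n_*+1)e^{-cn}\le\delta$. Assume that there is none.

\emph{Correctness.} Every tested cube containing a source passes. The search inside a cube of side $r_1$ containing a source therefore cannot die out, and this cube is confirmed. By parts (b) and (c), no far cube is confirmed. Since $6r_1\le\eps$, the algorithm succeeds.

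\emph{Cost.} Multiplying \eqref{eq:cost} by $n_*$ gives the planar bound and the first term of $M_3$. For the noise term in space, (a) shows that at most $L^C(KS)^{3/2}\log(2/r)$ cubes of side $r$ are tested. Finally, the sum of $r^2\log(2/r)$ over dyadic $r\le r_0$ is at most $CL/(KS)$.
\end{proof}

\section{Proof Details: Lower Bound}\label{app:lower}

\subsection{Reduction to a local construction}
We design a field and its flux first, and recover the medium from them.

\begin{lemma}\label{lem:medium}
If measurable vector fields $E,F$ satisfy $|F|^2+|E|^2/K\le F\cdot E$, then $F=AE$ for a symmetric medium $A$ of contrast $K$.
\end{lemma}
\begin{proof}
Put $a=(1+1/K)/2$ and $b=(1-1/K)/2$. Since $2a\ge1$ and $a^2-1/K=b^2$, the hypothesis gives $|F-aE|\le b|E|$. So $F-aE=tRE$, where $0\le t\le b$ and $R$ is a reflection or the identity, both chosen measurably. Take $A=aI+tR$.
\end{proof}

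Under a bi-Lipschitz map $\Xi$, a flux $F$ is transported to $D\Xi\,F/|\det D\Xi|$ and a gradient $E$ to $D\Xi^{-\top}E$. This preserves the strengths of sources, creates no new ones, and divides $F\cdot E$ by $|\det D\Xi|$.

From now on write $X=(x,y)\in\R\times\R^{d-1}$, $\e=(1,0)$, $\hat y=y/|y|$ and $\mathcal B=\{|x|\le2,\ |y|\le5\}$.

\begin{definition}
For $P,\Lambda\ge1$, a \emph{$(P,\Lambda)$-cloak} is a pair $(w,F)$ with the following properties.
\begin{enumerate}
\item[(i)] $w:\R^d\to[0,\infty]$ is continuous, vanishes off $\mathcal B$, is infinite at $0$, and is locally Lipschitz elsewhere.
\item[(ii)] $F$ is locally integrable and bounded outside each neighborhood of $0$, and $\dv F=q\delta_0$ with $q\in[1/2,4]$. Off $\mathcal B$, $F=f(y)\one\{x>2\}\e$, where $f\ge0$ vanishes for $|y|>5$.
\item[(iii)] With $E=-\nabla w$, almost everywhere
\[
|F|^2+|E|^2/P\le\Lambda\,F\cdot(\e+E)+1/(4P).
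\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduce}
There is an absolute constant $C_1$ with the following property. Let $(w,F)$ be a $(P,\Lambda)$-cloak with $P\ge C_1$ and $K\ge C_1\Lambda^2P$. Let $\rho_0\in[20\eps,1/8]$. Then any algorithm for the two-source problem of Theorem~\ref{thm:lower} has
\[
m\ge c\log\frac1{\rho_0}\cdot\max\left\{\frac{(\Lambda PS)^{d/(d-1)}}{|\{w>0\}|},\
\frac{\sigma^2\rho_0^{2d-4}(\Lambda PS)^{(4-d)/(d-1)}}{\Lambda^2\|w\|_{L^2}^2}\right\}.
\]
\end{lemma}

\begin{proof}
\emph{Adding a background.} Put $\bar E=\e+E$ and $\bar F=F+\e/(\Lambda P)$. From (iii) and $\e\cdot\bar E\ge(1-|E|^2)/2$ we get $\Lambda\bar F\cdot\bar E\ge|F|^2+|E|^2/(2P)+1/(4P)$. Hence
\begin{equation}\label{eq:bar}
|\bar F|^2+|\bar E|^2/P\le16\Lambda\,\bar F\cdot\bar E.
\end{equation}

\emph{Embedding.} Define $\ell$ by $\ell^{d-1}=|\mathbb S^{d-1}|/(q\Lambda P(S-1))$. It is small because $P\ge C_1$. Fix a smooth area-preserving chart $\varpi$ from a neighborhood of $0\in\R^{d-1}$ into the unit sphere. For $0<\rho\le1/2$ and a rotation $O$, let
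\[
\Xi(x,y)=\rho\,t(x)\,O\varpi(\ell y),\qquad t(x)=e^{\ell x}\ \ (d=2),\qquad t(x)=(1-\ell x)^{-1}\ \ (d=3).
\]
We use $\Xi$ on the cylinder $|y|\le5$, from $x=-2$ until the image reaches $\partial\Omega$. On $\mathcal B$, the singular values of $D\Xi$ are comparable to $\ell\rho$. The flux $\e$ is transported to the radial field $U(p)=\ell^{1-d}p/|p|^d$.

Let $\Lambda'$ be a large constant multiple of $\Lambda$, and define
\[
h_0(p)=\Lambda'\ell^{1-d}\int_{|p|}^4t^{1-d}\,dt,\qquad
h_{\rho,O}=h_0+\Lambda'(\ell\rho)^{2-d}\,w\circ\Xi^{-1}.
\]
The last term is taken to be zero off $\Xi(\mathcal B)$. Then $h_{\rho,O}\circ\Xi=\Lambda'(\ell\rho)^{2-d}(w-x)+\text{const}$. Let $E_*=-\nabla h_{\rho,O}$, and let $F_*$ be $U/(q\Lambda P)$ plus the transport of $F/q$. By the choice of $\ell$,
\[
\dv F_*=(S-1)\delta_0+\delta_{\Xi(0)},\qquad |\Xi(0)|=\rho.
\]
On $\Xi(\mathcal B)$, the quantities $|F_*|$, $|E_*|$ and $F_*\cdot E_*$ are comparable to $\theta|\bar F|$, $\Lambda'\theta|\bar E|$ and $\Lambda'\theta^2\bar F\cdot\bar E$, where $\theta=(\ell\rho)^{1-d}$. Elsewhere both fields are radial, and the same holds with $\theta=|U|$, reading $F=E=0$ outside the image of the cylinder. So \eqref{eq:bar} gives $|F_*|^2+|E_*|^2/K\le F_*\cdot E_*$ once $\Lambda'/\Lambda$ is large and $K\ge\Lambda'^2P$. Lemma~\ref{lem:medium} supplies a symmetric medium. Since $F_*$ and $E_*$ are bounded away from the sources, \eqref{eq:pde} follows by density, and $h_{\rho,O}\in\mathcal H(K,S,2)$.

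\emph{Testing.} Draw $\log\rho$ uniformly from $[\log\rho_0,\log\frac12]$ and, independently, draw $O$ from Haar measure. Success on $h_{\rho,O}$ requires $\max_{p\in\hat{\mathcal S}}|p|$ to be within $\eps$ of $\rho$. If the algorithm is run on $h_0$, its output is independent of $\rho$, and this event has probability at most $2\eps/\rho_0\le0.1$. So the total variation distance between the transcripts under $h_0$ and $h_{\rho,O}$ is at least $0.8$ on average.

For a fixed $p\ne0$, the point $\rho^{-1}O^{-1}p$ has uniform direction and log-uniform length. Hence $\Xi^{-1}(p)$ has density at most $\nu:=C\ell^d/\log(1/\rho_0)$ on $\mathcal B$. With the same noise and internal randomness, the two transcripts agree until a query falls in $\Xi(\{w>0\})$. The average distance is therefore at most $m\nu|\{w>0\}|$, which gives the first bound.

For $\sigma>0$, the chain rule bounds the average Kullback--Leibler divergence, with expectation taken under $h_0$, by $m\nu\Lambda'^2(\ell\rho_0)^{4-2d}\|w\|_{L^2}^2/(2\sigma^2)$. Pinsker's inequality gives the second bound.
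\end{proof}

\subsection{The tent}\label{sec:tent}
Let $\kappa\ge2$ and $N=|x|+\kappa|y|$. On the \emph{tent} $\{N<1\}$, put
\[
w_1=2\int_N^1t^{1-d}\,dt,\qquad F_1=X/N^d.
\]
Outside it put $w_1=0$. From each boundary point $(x',y')$ with $y'\ne0$, draw the ray in direction $(1,\hat y')$. These rays are disjoint and stay outside the tent. Along them, up to the plane $x=1$, set
\[
F_1=b\,(1,\hat y),\qquad b=\frac{(|y'|/|y|)^{d-2}}{\kappa+\operatorname{sgn}x'}\le\frac2\kappa .
\]
For $x>1$ set $F_1=b\e$, with $b$ frozen at its value on that plane. Elsewhere set $F_1=0$.

The field on the rays is divergence-free, because $|y|^{d-2}b$ is constant along them. Normal components match on $x=1$. They also match on $N=1$, where $F_1\cdot\nabla N=1$ on both sides. So $\dv F_1=d\,|\{N<1\}|\,\delta_0$, and the strength is $4/\kappa$ for $d=2$ and $2\pi/\kappa^2$ for $d=3$. On the plane $x=1$ we have $|y|\ge1-x'\ge\kappa|y'|$, so
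\begin{equation}\label{eq:b}
b\le2/\kappa^2\qquad\text{for } d=3,\ x>1.
\end{equation}

Let $E_1=-\nabla w_1$. In the tent, $F_1\cdot E_1=2N^{2-2d}$, $|F_1|\le N^{1-d}$ and $|E_1|^2\le5\kappa^2N^{2-2d}$. Outside it, $E_1=0$ and $|F_1|^2\le(4/\kappa)F_1\cdot\e$. For $1\le\alpha\le\kappa$ it follows that
\begin{equation}\label{eq:tent}
|\alpha F_1|^2+|\alpha E_1|^2/\kappa^2\le6\,\alpha F_1\cdot(\e+\alpha E_1).
\end{equation}
Taking $(\alpha w_1,\alpha F_1)$ with $\alpha=\kappa=2$, and then with $\alpha=\kappa=\sqrt P$, proves the following.

\begin{lemma}\label{lem:tent}
Let $P\ge4$. For $d\in\{2,3\}$ there is a $(P,6)$-cloak with $\|w\|_{L^2}\le C$. For $d=2$ there is a $(P,6)$-cloak with $|\{w>0\}|=2/\sqrt P$.
\end{lemma}

\subsection{The tree}

\begin{lemma}\label{lem:tree}
Let $d=3$ and let $P$ be a sufficiently large power of two. There is a $(P,C\log^5P)$-cloak with $|\{w>0\}|\le C\log P/P$.
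\end{lemma}

\begin{proof}
Put $\kappa=\sqrt P$, $\mu=500\log P$ and $\zeta=P^{-5}=e^{-\mu/100}$. We build a pair $(w_2,F_2)$ consisting of a trunk in $x<1$ and a crown in $1<x<2-1/P$. With $E_2=-\nabla w_2$, both parts will satisfy
\begin{equation}\label{eq:goal}
F_2\cdot E_2\ge c\mu^{-4}\big(|F_2|^2+|E_2|^2/P\big)-P^{-2}.
\end{equation}

\emph{Step 1: the trunk.} Let $\varrho=|y|$, $D=\kappa\varrho+\max(-x,0)$ and $N'=\max(x,D)$. Then $N/2\le N'\le N$, and $N=N'=D$ for $x<0$. Define
\[
a=(e^{-\mu D^2}-\zeta)_+,\qquad
\psi=\begin{cases}\frac12(\kappa\varrho/N)^2,&x\le0,\\ 1-\frac12(\kappa\varrho/N)^2,&x>0,\end{cases}
\]
\[
w_2=\frac{Pa}{N'},\qquad F_2=\frac1{2\pi\varrho}\big(-\partial_\varrho(a\psi),\ \partial_x(a\psi)\,\hat y\big).
\]
Both $w_2$ and $F_2$ vanish for $D>1/10$. For $D<1/10$, put $a_1=2\mu D(a+\zeta)$. Differentiation gives
\[
F_2=\frac{PaX}{2\pi N^3}+T,\qquad T=\frac{\psi a_1}{2\pi\varrho}\big(\kappa,\ \one\{x<0\}\hat y\big),\qquad
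E_2=P\Big(\frac{a_1\nabla D}{N'}+\frac{a\nabla N'}{N'^2}\Big).
\]
Since $\psi D\le\kappa\varrho$, we have $|T|\le C\mu P(a+\zeta)$. The field $F_2$ comes from an axisymmetric stream function and is bounded away from the origin, so it is divergence-free there. Its singular part gives $\dv F_2=(1-\zeta)\delta_0$.

Both $X$ and $T$ have nonnegative inner product with each of $\nabla D$, $\nabla N$ and $\nabla N'$. For $X$ this is Euler's identity. For $T$, the three products vanish when $x<0$, and $T$ is a nonnegative multiple of $\e$ when $x>0$. Consequently, on $D<1/10$,
\[
F_2\cdot E_2\ge\frac{P^2a^2}{2\pi N^4},\qquad |F_2|^2+\frac{|E_2|^2}P\le\frac{C\mu^2P^2(a+\zeta)^2}{N^4}.
\]
This gives \eqref{eq:goal} where $a\ge\zeta$. Where $a<\zeta$ we have $N\ge D\ge1/20$, so the second expression is $O(\mu^2P^{-8})$, and \eqref{eq:goal} holds again.

On the plane $x=1$,
\begin{equation}\label{eq:inlet}
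w_2=P(e^{-\mu P|y|^2}-\zeta)_+,\qquad F_2\cdot\e=\beta(y)\,\frac{\mu P}\pi\,e^{-\mu P|y|^2},
\end{equation}
where $\beta\in[1/2,2]$ if $e^{-\mu P|y|^2}>\zeta$, and $\beta=0$ otherwise.

\emph{Step 2: the crown.} Let $\lambda=2-x\in[1/P,1]$ and $\omega^2=\lambda/(\mu P)$, so that $\lambda^2/\omega^2\ge\mu$. Let $\gamma(x)\in\R^2$ be a random path with $\gamma(1)=0$. During stage $i$, that is, for $2^{-i}<\lambda<2^{1-i}$, it moves with a constant velocity drawn uniformly from $\{\pm1\}^2$, independently for each stage. Put
\[
g_\gamma=e^{-|y-\gamma|^2/\omega^2},\qquad v_\gamma=\gamma'-\frac{y-\gamma}{2\lambda},\qquad
\Gamma=\Ex g_\gamma,\qquad H=\Ex\big[g_\gamma\,(1,v_\gamma)\big].
\]
Direct differentiation shows that $(1,v_\gamma)\cdot\nabla g_\gamma=0$ and $\dv_yv_\gamma=-1/\lambda$. Hence $\dv(H/\lambda)=0$. Extend $\beta$ from the plane $x=1$ so that it is constant along the flow lines of $H$, and set
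\[
F_2=\beta\,\frac{\mu P}{\pi\lambda}\,H,\qquad w_2=P\chi\,(\Gamma-\zeta)_+,\qquad \chi=1+\frac{\log\lambda}{\log P}\in[0,1].
\]
Then $\dv F_2=0$, and both definitions match \eqref{eq:inlet}. As $v_\gamma\cdot\hat y<0$ for $|y|\ge5$, the support of $F_2$ stays in $|y|\le5$.

The main point is that $\Gamma$ essentially cannot increase along the flow. Let $\tilde\gamma$ be an independent copy of $\gamma$. Using $(1,v_{\tilde\gamma})\cdot\nabla g_{\tilde\gamma}=0$ and then symmetrizing,
\begin{align*}
H\cdot\nabla\Gamma&=\Ex\big[g_\gamma(v_\gamma-v_{\tilde\gamma})\cdot\nabla_yg_{\tilde\gamma}\big]\\
&=-\omega^{-2}\,\Ex\Big[g_\gamma g_{\tilde\gamma}\Big((\gamma'-\tilde\gamma')\cdot(\gamma-\tilde\gamma)+\frac{|\gamma-\tilde\gamma|^2}{2\lambda}\Big)\Big].
\end{align*}
If the two paths agree before the current stage, the inner bracket is nonnegative. Otherwise they first differ at an earlier stage $i$, and in some coordinate they are now at least $2\cdot2^{-i}-2(2^{-i}-\lambda)=2\lambda$ apart. In that case $g_\gamma g_{\tilde\gamma}\le e^{-2\mu}$, and the bracket is at least $-8$. Therefore
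\begin{equation}\label{eq:mono}
H\cdot\nabla\Gamma\le8\mu P^2e^{-2\mu}\le\zeta^2.
\end{equation}
Since $H\cdot\e=\Gamma$, this says that $d\Gamma^2/dx\le2\zeta^2$ along flow lines. So $\Gamma\le2\zeta$ wherever $\beta=0$.

Next, $|v_\gamma|\le C(1+|y-\gamma|/\omega)$, $|\partial_xg_\gamma|\le|v_\gamma||\nabla_yg_\gamma|$, and $g_\gamma(1+|y-\gamma|^2/\omega^2)\le C\mu(g_\gamma+\zeta)$. These give $|H|+\omega|\nabla\Gamma|\le C\mu(\Gamma+\zeta)$, and hence
\begin{equation}\label{eq:size}
|F_2|+|E_2|/\sqrt P\le C\mu^2P(\Gamma+\zeta)/\lambda .
\end{equation}
Where $\Gamma\le2\zeta$, the right side is $O(\mu^2P^{-3})$, and \eqref{eq:goal} follows. Where $\Gamma>2\zeta$, we have $\beta\in[1/2,2]$, and \eqref{eq:mono} gives
\[
F_2\cdot E_2=\beta\,\frac{\mu P^2}{\pi\lambda}\Big(\frac{\Gamma(\Gamma-\zeta)}{\lambda\log P}-\chi\,H\cdot\nabla\Gamma\Big)\ge\Big(\frac{P\Gamma}\lambda\Big)^2-\mu P^{-7}.
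\]
Together with \eqref{eq:size}, this proves \eqref{eq:goal}.

\emph{Step 3: beyond the crown.} At $\lambda=1/P$ we have $\chi=0$, so we extend $w_2$ by zero. We continue $F_2$ parallel to $\e$, keeping its normal component on this plane. There $\gamma$ is uniform on $P^2$ points of a square lattice of spacing $2/P\ge\omega$. So $\Gamma\le CP^{-2}$, and $0\le F_2\cdot\e\le C\mu$.

\emph{Step 4: assembly.} With the tent of Section~\ref{sec:tent} for the same $\kappa$, let
\[
w=w_1+w_2,\qquad F=\mu^{-5}F_1+F_2.
\]
Properties (i) and (ii) hold, with $q=1-\zeta+2\pi\mu^{-5}/P$. For (iii) with $\Lambda=C\mu^5$, it suffices to show that
\begin{equation}\label{eq:final}
F\cdot(\e+E)\ge c\mu^{-5}\big(|F|^2+|E|^2/P\big)-P^{-2}.
\end{equation}

For $x<1$, both cross terms are nonnegative. First, $F_1\cdot E_2\ge0$. In the tent this holds because $F_1$ is a positive multiple of $X$. On the rest of the trunk we have $x>0$, where $E_2$ has nonnegative components along $\e$ and $(0,\hat y)$. Second, $F_2\cdot(\e+E_1)\ge0$. For $x>0$ this follows from the signs in Step 1. For $x<0$ the trunk lies in the tent, $T\cdot(\e+E_1)\ge0$, and $F_2-T$ is a nonnegative multiple of $F_1$, to which \eqref{eq:tent} applies. Now \eqref{eq:final} follows from \eqref{eq:goal} and from \eqref{eq:tent} with $\alpha=1$.

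In the crown, $E_1=0$, $F_2\cdot\e\ge0$ and $F_1=b\e$. By \eqref{eq:b},
\[
\mu^{-5}F_1\cdot(\e+E_2)\ge\tfrac12\mu^{-5}b\,(1-|E_2|^2)\ge\mu^{-5}\big(b^2-|E_2|^2/P\big).
\]
For large $P$, \eqref{eq:goal} absorbs the negative term, giving \eqref{eq:final}. Beyond the crown, $E=0$ and $|F|^2\le C\mu\,F\cdot\e$, which also gives \eqref{eq:final}.

\emph{Step 5: volume.} The tent and the trunk have volume at most $C/P$. In the crown, $w_2>0$ requires $|y-\gamma|^2<\lambda/(100P)$ for one of the at most $4/\lambda^2$ possible positions of $\gamma$. The cross-section therefore has area at most $C/(\lambda P)$. Integrating over $\lambda\in[1/P,1]$ gives $C\log P/P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
In each use of Lemma~\ref{lem:reduce}, take $P$ to be the largest power of two with $C_1\Lambda^2P\le K$. It is large enough when $K\ge K_0$.

For $d=2$, take $\rho_0=20\eps$. The two cloaks of Lemma~\ref{lem:tent} give $m\ge c\sigma^2(KS)^2\log(1/\eps)$ and $m\ge c(KS)^2\sqrt K\log(1/\eps)$.

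For $d=3$, Lemma~\ref{lem:tent} with $\rho_0=1/8$ gives $m\ge c\sigma^2\sqrt{KS}$. Lemma~\ref{lem:tree} with $\rho_0=20\eps$ gives $m\ge cS^{3/2}K^{5/2}\log(1/\eps)/\log^CK$. In each dimension, averaging the two bounds proves the claim.

Finally, consider a passive algorithm. Start from the field of a unit source at the origin in the medium $A=I$. For $|z|\le1/4$, transport it by a bi-Lipschitz map of $\overline\Omega$ onto itself that takes $0$ to $z$. Obtain a second field by following this with a map that is the identity off $B(z,6\eps)$ and takes $z$ to $z+3\eps\e$. All these maps can be chosen with absolute bi-Lipschitz constants. After both fields are multiplied by the same absolute constant, with their fluxes unchanged, Lemma~\ref{lem:medium} places them in $\mathcal H(K_0,1,1)$.

The two fields agree off $B(z,6\eps)$, and no output is correct for both. If $m<c\eps^{-d}$, averaging over $z$ shows that for some $z$ the measurement points miss this ball with probability at least $0.9$. The two success probabilities then sum to at most $1.1$, a contradiction. \qed

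\end{document}
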